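\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\begin{document}

\title{A Maximum Principle for Optimal Regulation Reserve Pricing Under Dynamic Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the policy monotonicity theorem of Zhang, Caramanis and Baillieul for a finite pool of appliances that tracks a regulation signal. The theorem says that the optimal price (1) is non-decreasing in the number of active appliances, (2) is non-increasing when this number and the signal rise together at a fixed tracking error, and (3) is non-increasing in the signal. We obtain all three statements from one inequality, proved by evaluating the differenced Bellman equation where the inequality is most violated. No value iteration is needed, and the trapezoidal preference distribution may shift toward lower temperatures as the signal rises. The result applies to the original Bellman equation, which puts no boundary on the signal. For a signal that saturates at $\pm1$, the same proof gives (1) and (3). We also show that no boundary rule confining the signal to $[-1,1]$ preserves (2) for all parameter values.
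\end{abstract}

\section{Introduction}
Power systems with a large share of wind and solar generation need fast regulation service reserves (RSR), and buildings can supply them by using an internal price to steer their appliances \cite{PLC}, \cite{BCP}. The best price solves a stochastic dynamic programming (DP) problem. Knowing how it varies with the state helps both to interpret the solution and to approximate it.

Monotone prices are a classical subject in queueing control \cite{Low}, \cite{PT}. Bilgin, Caramanis and Paschalidis \cite{BCP} obtained monotonicity and convexity properties for RSR provision. Kumar, Lewis and Topaloglu \cite{KLT} proved that the optimal service rate of a Markov modulated queue is monotone in the queue length, and also in the modulating state when that process is stochastically monotone. The usual method, developed systematically by Koole \cite{Koole}, is to find a family of inequalities that value iteration preserves.

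Zhang, Caramanis and Baillieul \cite{ZCB} considered a finite pool of cooling appliances whose preferences move with the RSR signal. Their main result \cite[Theorem~1]{ZCB} consists of three monotonicity properties of the optimal policy, and theirs is the only proof of it that we know. It begins with a case analysis of the optimal control and two lemmas on the maximized utility. It then treats a fixed signal by induction on the second differences of the value iterates (their Proposition~3 and its appendix). A fixed tracking error requires a further proposition (their Proposition~4), whose proof is described as similar and is omitted. The third property is deduced from these two.

We replace these steps with a single comparison of marginal costs at two states. If the comparison fails, we look at the pair of appliance counts where it fails most. Maximality then supplies the signs that an induction hypothesis would otherwise have to provide. Thus convexity need not be established first, no inequalities are propagated through value iteration, and no self-transition coefficients need to be checked for positivity.

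The tools have earlier sources. Maximizing over pairs of points is the doubling of variables used for Hamilton--Jacobi equations \cite{CL}, and it is close to Korevaar's concavity maximum principle \cite{Kor}; see \cite{DFKN} for its combination with couplings. Writing a Bellman equation through value differences and a conjugate function follows \cite{GH}, \cite{KLT} and \cite{ZCB}. The threshold formula for the policy is from \cite{ZCB}, and we reprove it. Our contribution is the proof of the comparison, together with a counterexample for bounded signals. We neither use nor reprove the quantitative bounds in Propositions 3--6 of \cite{ZCB}.

One point of scope should be stated at the outset. The text of \cite{ZCB} describes a signal in $[-1,1]$, but its transition law and Bellman equation allow jumps both ways from every level. We prove all three properties for that equation. The first and third also hold for a saturated signal. The second is false in general once a boundary is imposed, so it must be read without one.

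Sec.~\ref{sec:model} states the model. Sec.~\ref{sec:policy} derives the optimal threshold and an equation for the marginal cost. Sec.~\ref{sec:prop} proves the comparison and the theorem, and then gives the counterexample. Sec.~\ref{sec:end} concludes.

\section{Problem Formulation}\label{sec:model}
We use the model of \cite[Sec.~II]{ZCB}. A building has $N$ appliances, of which $i\in\{0,\dots,N\}$ are active. Given the RSR signal $y$, its target consumption is $\bar n+Ry$ with $R>0$, and its tracking error is $e=i-\bar n-Ry$. Starting a cooling cycle at temperature $T\in[T_{\min},T_{\max}]$ yields utility $U(T)$, where $U$ is real valued and non-decreasing. For heterogeneous consumers, $U$ denotes the mean utility $E_\epsilon[U(T,b,\epsilon)]$ of \cite{ZCB}. The control is a temperature threshold $u\in[T_{\min},T_{\max}]$, announced through the price $U(u)$.

\subsection{State Dynamics}
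\subsubsection{The signal}
Write $z=(y,D)$, where $y$ is a multiple of the step $\Delta y>0$ and $D=\pm1$ is the direction of the last jump. Put $z^+=(y+\Delta y,D)$. In each period an increment $\xi$ is drawn, equal to $D$, $-D$ or $0$ with probabilities $0.8\gamma$, $0.2\gamma$ and $1-\gamma$, where $0<\gamma<1$. If $\xi\ne0$, then $z$ moves to $(y+\xi\Delta y,\xi)$; otherwise it stays fixed. We call this the \emph{free} signal. It is the one in the Bellman equation (9) of \cite{ZCB}.

We also consider the \emph{saturated} signal, for which $1/\Delta y$ is an integer and the new level is projected onto $[-1,1]$. In both cases $P$ denotes the transition operator, $Pf(z)=E[f(z_1)\mid z_0=z]$.

\subsubsection{The preferences}
The temperature of an idle appliance has a trapezoidal density $p_z$. It is constant on $[T_{\min},\hat T]$ and falls linearly to zero on $[\hat T,T_{\max}]$; for $\hat T=T_{\max}$ it is uniform. In \cite[Sec.~II-C]{ZCB}, $\hat T$ is treated as a function of $y$, fitted by a line of negative slope. We allow any non-increasing function $\hat T(y)$ with values in $[T_{\min},T_{\max}]$, including a constant one. Remark~1 covers the residual of the fit.

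\subsubsection{The appliances}
In one period, $i$ rises by one with probability $\lambda(N-i)\int_u^{T_{\max}}p_z(T)\,dT$ and falls by one with probability $\mu i$. These two events and a signal jump are mutually exclusive. Here $\lambda,\mu>0$ and $N\max(\lambda,\mu)+\gamma\le1$.

\subsection{Period Cost}
With $\kappa>0$, the cost of a period is the tracking penalty less the expected utility of a new connection,
\begin{equation}\label{eq:cost}
\kappa e^2-\lambda(N-i)\int_u^{T_{\max}}U(T)p_z(T)\,dT .
\end{equation}

\subsection{Bellman Equation}
Let $J(i,z)$ be the optimal cost with discount factor $\alpha\in(0,1)$. The cost \eqref{eq:cost} is $O(1+y^2)$, and $y$ moves by at most $\Delta y$ per period. Hence, for some constant $C$,
\begin{equation}\label{eq:growth}
|J(i,z)|\le C(1+y^2).
\end{equation}
Define the discounted marginal cost
\[
v_i(z)=\alpha\,[J(i+1,z)-J(i,z)],\qquad 0\le i\le N-1,
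\]
which is $\alpha\Delta(i+1,\cdot)$ in \cite{ZCB}. Extend it to all integers by setting $v_i=v_0$ for $i<0$ and $v_i=v_{N-1}$ for $i\ge N$. After collecting terms, and with $v$ evaluated at $z$, the Bellman equation is
\begin{multline}\label{eq:bellman}
J(i,z)=\kappa e^2-\mu i\,v_{i-1}+\alpha PJ(i,\cdot)(z)\\
-\lambda(N-i)\max_u\int_u^{T_{\max}}[U(T)-v_i]\,p_z(T)\,dT
\end{multline}
for $0\le i\le N$. The added values $v_{-1}$ and $v_N$ have coefficient zero. The only DP theory we use is the standard fact that, for period costs bounded below, the optimal cost satisfies the Bellman equation and a stationary policy is optimal exactly when it attains the optimum there \cite{Bert}.

\section{Optimal Policy and Marginal Cost}\label{sec:policy}
\subsection{Optimal Price Policy}
For real $x$, and for $T$ with density $p_z$, let
\begin{align*}
\theta(x)&=\inf\bigl(\{\tau:U(\tau)>x\}\cup\{T_{\max}\}\bigr),\\
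G_z(x)&=\mathrm{Prob}(U(T)>x),\\
\phi_z(x)&=E[(U(T)-x)^+]=\int_x^\infty G_z(r)\,dr .
\end{align*}
The function $\theta$ is non-decreasing and does not depend on $z$. The functions $G_z$ and $\phi_z$ are non-negative and non-increasing.

\textbf{Proposition 1} The maximum in \eqref{eq:bellman} equals $\phi_z(v_i)$, and the policy
\begin{equation}\label{eq:policy}
u(i,z)=\theta(v_i(z))
\end{equation}
is optimal. If $U$ is strictly increasing, this is the only optimal control at each state with $i<N$.

\textit{Proof.} The integrand is non-positive to the left of $\theta(v_i)$ and non-negative to the right. The integral is therefore largest at $u=\theta(v_i)$, where it equals the integral of the positive part. If $U$ is strictly increasing, the integrand is non-zero almost everywhere, so the maximizer is unique. \hfill$\Box$

At $i=N$ no appliance is idle and every control is optimal. There \eqref{eq:policy} selects $u(N,z)=u(N-1,z)$.

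\subsection{Marginal Cost Equation}
Put $\delta_i=v_{i+1}-v_i$. Subtracting \eqref{eq:bellman} at $i$ from \eqref{eq:bellman} at $i+1$ gives, for $0\le i\le N-1$,
\begin{equation}\label{eq:marginal}
v_i/\alpha=H_i+\lambda A_i-\mu B_i+Pv_i ,
\end{equation}
where
\begin{align*}
H_i&=\kappa\,[2(i-\bar n-Ry)+1]+\lambda\phi_z(v_i)-\mu v_i,\\
A_i&=(N-1-i)\int_0^{\delta_i}G_z(v_i+x)\,dx,\\
B_i&=i\,\delta_{i-1}.
\end{align*}
The integral in $A_i$ is $\phi_z(v_i)-\phi_z(v_{i+1})$. It is oriented, since we have made no claim yet about the sign of $\delta_i$.

\section{Properties of the Optimal Policy}\label{sec:prop}
We compare two signal states $z$ and $z'$, using primes for quantities evaluated at $z'$. The shape of the preference distribution enters the comparison only through the following fact.

\textbf{Lemma 1} If $y'\ge y$, then $G_{z'}\le G_z$, and hence $\phi_{z'}\le\phi_z$.

\textit{Proof.} We have $\hat T'\le\hat T$. On $[T_{\min},T_{\max})$ the continuous ratio $p_{z'}/p_z$ is constant up to $\hat T'$, decreasing between $\hat T'$ and $\hat T$, and constant afterwards. So $p_{z'}-p_z$ can change sign only from positive to negative. Its total integral is zero, so its integral over the upper interval $\{T:U(T)>x\}$ is non-positive. \hfill$\Box$

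\subsection{Comparison of Marginal Costs}
\textbf{Proposition 2} Let $s\in\{0,1\}$ for the free signal, and $s=0$ for the saturated signal. Suppose that
\begin{equation}\label{eq:pair}
D'=D\quad\text{and}\quad R(y'-y)\ge s .
\end{equation}
Then $v_j(z')\le v_i(z)$ for all integers $i,j$ with $j\le i+s$.

\textit{Proof.} Run two signals $z_t,z'_t$ from $z,z'$ with the same increments $\xi$. This is possible because their directions agree at all times. Free signals keep their distance and saturated signals keep their order, so \eqref{eq:pair} persists. Define the largest violation
\[
m(z,z')=\max_{j\le i+s}\,(v'_j-v_i)^+ .
\]
Projecting both indices onto $\{0,\dots,N-1\}$ preserves the constraint and the values, so the maximum is attained in that range. It suffices to show that every pair satisfying \eqref{eq:pair} obeys
\begin{equation}\label{eq:contract}
m(z,z')\le\alpha\,E[m(z_1,z'_1)].
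\end{equation}
Indeed, \eqref{eq:contract} and \eqref{eq:growth} give $m(z,z')\le\alpha^tE[m(z_t,z'_t)]=O(\alpha^tt^2)$, which tends to zero.

To prove \eqref{eq:contract} we may assume $m=m(z,z')>0$. Choose a maximizer with $0\le i,j\le N-1$, so that $v'_j-v_i=m$. We claim that
\begin{equation}\label{eq:signs}
H'_j\le H_i,\qquad A'_j\le A_i,\qquad B'_j\ge B_i .
\end{equation}
The first inequality follows from $j-Ry'\le i-Ry$, from $v'_j>v_i$, and from Lemma~1.

For the other two, note that $(i+1,j)$, $(i+1,j+1)$, $(i,j-1)$ and $(i-1,j-1)$ all satisfy the constraint. None gives a larger violation, so, in the same order,
\begin{equation}\label{eq:nbrs}
\delta_i\ge0,\quad \delta'_j\le\delta_i,\quad
\delta'_{j-1}\ge0,\quad \delta_{i-1}\le\delta'_{j-1}.
\end{equation}

\textit{1)} If $j<i$, then $(i,j+1)$ and $(i-1,j)$ also satisfy the constraint, whence $\delta'_j\le0$ and $\delta_{i-1}\le0$. Thus $A'_j\le0\le A_i$ and $B_i\le0\le B'_j$.

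\textit{2)} If $j\ge i$, then \eqref{eq:nbrs} gives $B'_j\ge i\,\delta'_{j-1}\ge B_i$. By \eqref{eq:nbrs}, Lemma~1 and $v'_j>v_i$,
\begin{align*}
\int_0^{\delta'_j}G_{z'}(v'_j+x)\,dx
&\le\int_0^{\delta_i}G_{z'}(v'_j+x)\,dx\\
&\le\int_0^{\delta_i}G_z(v_i+x)\,dx .
\end{align*}
The last integral is non-negative and $0\le N-1-j\le N-1-i$, so $A'_j\le A_i$.

This proves \eqref{eq:signs}. Subtracting \eqref{eq:marginal} at $(i,z)$ from \eqref{eq:marginal} at $(j,z')$ now yields
\[
m/\alpha\le E[v_j(z'_1)-v_i(z_1)]\le E[m(z_1,z'_1)],
\]
which is \eqref{eq:contract}. \hfill$\Box$

\subsection{Monotonicity of the Optimal Policy}
The following is Theorem~1 of \cite{ZCB}, with the saturated signal added in parts (1) and (3). The states $(i,z)$ and $(i+1,z^+)$ have the same tracking error exactly when $R\Delta y=1$.

\textbf{Theorem 1} In the model of Sec.~\ref{sec:model}, the optimal policy \eqref{eq:policy} has the following properties whenever both states compared belong to the state space.

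(1) For the free or saturated signal, $u(i+1,z)\ge u(i,z)$.

(2) For the free signal and equal tracking errors ($R\Delta y=1$), $u(i,z)\ge u(i+1,z^+)$.

(3) For the free or saturated signal, $u(i,z)\ge u(i,z^+)$.

\textit{Proof.} Apply Proposition~2 with $(s,z')$ equal to $(0,z)$, $(1,z^+)$ and $(0,z^+)$. We obtain, respectively,
\begin{gather*}
v_i(z)\le v_{i+1}(z),\qquad v_{i+1}(z^+)\le v_i(z),\\
v_i(z^+)\le v_i(z).
\end{gather*}
Now apply the non-decreasing function $\theta$. \hfill$\Box$

Since $U$ is non-decreasing, the price $U(u(i,z))$ satisfies the same inequalities.

\textbf{Remark 1} The regression in \cite{ZCB} is $\hat T=\alpha_0+\alpha_1y+\omega$ with $\alpha_1<0$. To retain the residual, append $\omega$ to $z$, redraw it from a fixed law at each signal jump, and project $\hat T$ onto $[T_{\min},T_{\max}]$. Add $\omega'=\omega$ to \eqref{eq:pair} and give both signals the same draws. Then $\hat T'\le\hat T$ at all times, and the same proof gives Theorem~1 at each fixed $\omega$.

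\subsection{Effect of a Signal Boundary}
The proof of Theorem~1 is complete. We now show that the absence of a boundary in part (2) is a requirement of the statement and not of the method.

\textbf{Proposition 3} Let $R$ and $\bar n$ be positive integers, $\Delta y=1/R$, $N\ge\bar n+R+2$, and $U(T)=b(T-T_{\min})$. Confine the signal to its levels in $[-1,1]$ by any fixed change of its transition probabilities at $y=\pm1$. There is $b>0$ such that, for all sufficiently small $\lambda,\mu>0$, some state has $u(i,z)<u(i+1,z^+)$, and both controls are uniquely optimal.

\textit{Proof.} The state space is now finite, and for fixed $b$ the function $J$ is bounded uniformly in $\lambda$ and $\mu$. Equation \eqref{eq:marginal} still holds and gives $v_i=\alpha\kappa(2e+1)+\alpha Pv_i+O(\lambda+\mu)$. As $\lambda,\mu\to0$, therefore, $v_i(z)$ tends to
\[
w_i(z)=\frac{\alpha\kappa}{1-\alpha}\,[2(i-\bar n-RY(z))+1],
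\]
where $Y=(1-\alpha)\sum_{t\ge0}\alpha^tP^ty$ takes values in $[-1,1]$.

Suppose $Y(z^+)\ge Y(z)+\Delta y$ whenever $y<1$. Summing from each end of $[-1,1]$ forces $Y(z)=y$ for all $z$. Then $Y=(1-\alpha)y+\alpha PY$ gives $Py=y$. This is false at $y=0$, where the mean increment is $0.6\gamma D\Delta y$.

Hence $Y(z^+)<Y(z)+\Delta y$ for some $z$. Taking $i=\bar n+R$, we get $0<w_i(z)<w_{i+1}(z^+)$. These numbers do not depend on $b$, so we may choose $b$ with $w_{i+1}(z^+)<U(T_{\max})$. For small $\lambda$ and $\mu$,
\[
0<v_i(z)<v_{i+1}(z^+)<U(T_{\max}).
\]
On this range $\theta(x)=T_{\min}+x/b$ is strictly increasing. Since $i+1<N$, Proposition~1 finishes the proof. \hfill$\Box$

\section{Conclusion}\label{sec:end}
For the Bellman equation of \cite{ZCB}, the three monotonicity properties of the optimal price are cases of one comparison of marginal costs. The largest violation of that comparison is at most $\alpha$ times its expected value one period later, so it vanishes. Monotonicity in consumption and in the signal uses only that two coupled signals keep their order, and it survives saturation. Monotonicity at a fixed tracking error uses that they keep their distance, and it can fail when the signal is bounded.

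\end{document}
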